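# Exact Hoeffding-like Inequalities under a Symmetry Assumption: an Asymptotically Sharp Range of Integer Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a sum of independent symmetric random variables with values in $[-1,1]$, with prescribed variances not exceeding $p<1$, and with total variance $\lambda$. We prove that for a positive integer $k$ the largest possible value of $\mathbb P\{S\ge k\}$ is exactly the tail of the corresponding sum of $\{-1,0,1\}$-valued variables, under two conditions. The first is that $k^3\ge\tau\lambda^2$ for some $\tau>12(2\sqrt p-1)/(1-p)$. The second is that $k+\lambda$ exceeds a non-explicit constant depending only on $p$ and $\tau$. For $p<1/4$ the first condition is void, and for $p>1/4$ its constant cannot be lowered. If only $\lambda$ is prescribed, the supremum is a symmetrized Poisson tail for all large integers $k$ with $k^3\ge\tau\lambda^2$, where $\tau>4$; the constant $4$ is sharp. Finally, under a common bound on the variances, the trinomial tail is an upper bound for every sample size once the threshold is moved by one step.

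*Keywords*— Auditing, confidence upper bounds, Hoeffding inequalities, symmetric laws, trinomial law, extremal problems.

## 1 Motivation

An auditor who inspects a sample of booked items has to turn the observed errors into a confidence upper bound. The law of the errors is unknown, so the bound must hold for the least favourable law compatible with the available information. Any slack in the underlying tail inequality is paid for with additional inspections. Bentkus, Geuze and van Zuijlen [3] considered errors that are bounded and symmetric and have a known variance. They showed that a three-point law maximizes the Laplace transform, and so obtained the best bound that the "Bernstein trick" can give. The quantity one would like to know, however, is the largest tail probability itself.

Exponential bounds such as those of [3, 11, 14, 15] miss this quantity by an unbounded factor, cf. [16]. The method of Eaton [6] and Pinelis [12] gives $2e^3/9\approx4.46$ times the log-concave majorant of the trinomial tail; see [2, 4] for inequalities of this kind. Normal approximation gives bounds with explicit error terms [1, 8]. The exact maximum for symmetric summands was found by Dzindzalieta, Juškevičius and Šileikis [5] when the variances are unrestricted. In this paper we find it for prescribed, possibly unequal, variances, at integer thresholds in the range stated in the abstract. We also show that the boundary of this range is asymptotically sharp.

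## 2 Notation and presentation

Let $X_1,\dots,X_n$ be independent symmetric random variables with $|X_j|\le1$. Write
$$S=X_1+\dots+X_n,\qquad p_j=\mathbb EX_j^2,\qquad\lambda=p_1+\dots+p_n .$$

**Definition 2.1** *The trinomial sum with variances $p_1,\dots,p_n$ is $T=Y_1+\dots+Y_n$, where the $Y_j$ are independent, $\mathbb P\{Y_j=1\}=\mathbb P\{Y_j=-1\}=p_j/2$ and $\mathbb P\{Y_j=0\}=1-p_j$.*

For complex $z$ put
$$M_j(z)=\mathbb Ee^{zX_j},\qquad N_j(z)=1-p_j+p_j\cosh z,\qquad M=\prod_jM_j,\qquad N=\prod_jN_j .$$
We measure the distance from the trinomial case by
$$\delta_j=\mathbb EX_j^2(1-X_j^2),\qquad\delta=\delta_1+\dots+\delta_n .$$
Thus $\delta=0$ if and only if each $X_j$ has the law of $Y_j$. The argument of [3] gives
$$\mathbb P\{S\ge k\}\le\inf_{h>0}e^{-hk}N(h).\tag{1}$$
We ask whether the right hand side may be replaced by $\mathbb P\{T\ge k\}$.

Let us first guess the answer. Suppose that $h\approx k/\lambda$ is small. The smaller fourth cumulant of $S$ costs a factor of about $\exp(-\delta h^4/24)$. If $S$ lives on a lattice of span $s$ through $k$, it gains a factor of about $e^{sh/2}$ from the atom at $k$, whereas $T$ gains $e^{h/2}$. So the outcome should depend on the sign of
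$$\frac{s-1}2-\frac{\delta h^3}{24}.\tag{2}$$
A similar competition between span and cumulant occurs in Esseen's work [7]. For $X_j=\pm\sqrt p$ we have $s=2\sqrt p$ and $\delta=(1-p)\lambda$, and (2) changes sign when $k^3/\lambda^2$ passes
$$\tau_*(p)=\frac{12\,(2\sqrt p-1)}{1-p}.\tag{3}$$
Our main result says that asymptotically this is the only obstruction, and that beyond it the comparison holds without any error term.

**Theorem 2.1** *Let $0<p<1$ and $\tau>\tau_*(p)$. There is a constant $C_0=C_0(p,\tau)$ with the following property. Let $X_1,\dots,X_n$ be independent and symmetric, with $|X_j|\le1$ and variances $0<p_j\le p$. If $k\in\{1,\dots,n\}$ satisfies*
$$k+\lambda\ge C_0\qquad\text{and}\qquad k^3\ge\tau\lambda^2,\tag{4}$$
*then*
$$\mathbb P\{S\ge k\}\le\mathbb P\{T\ge k\},\tag{5}$$
*with equality only if each $X_j$ has the law of $Y_j$.*

*If $1/4<p<1$ and $\tau<\tau_*(p)$, no such constant exists, even for i.i.d. summands.*

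The method also applies when only the total variance is known, which is the symmetric case of Prokhorov's problem [14]. Let $W_\lambda$ be the difference of two independent Poisson variables with mean $\lambda/2$.

**Theorem 2.2** *Let $\tau>4$. There is a constant $C_1=C_1(\tau)$ such that for all independent symmetric $X_1,\dots,X_n$ with $|X_j|\le1$ and total variance $\lambda>0$, and all integers $k\ge C_1$ with $k^3\ge\tau\lambda^2$,*
$$\mathbb P\{S\ge k\}<\mathbb P\{W_\lambda\ge k\}.$$
*The right hand side is the supremum of the left hand side over all $n$ and all such variables. For $\tau<4$ no such constant exists.*

The last result needs no size condition.

**Theorem 2.3** *Let $0<p\le1$ and let $X_1,\dots,X_n$ be independent and symmetric, with $|X_j|\le1$ and $\mathbb EX_j^2\le p$. Let $T$ be the trinomial sum with all $n$ variances equal to $p$. For $|x|<n+1$ put*
$$\Pi(x)=\frac{\int_{-\infty}^0e^{ux}(1-p+p\cosh u)^{-n-1}\,du}{\int_{-\infty}^{\infty}e^{ux}(1-p+p\cosh u)^{-n-1}\,du}.\tag{6}$$
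*Then for every real $x\in[0,n]$,*
$$\mathbb P\{S\ge x+1\}\le\Pi(x)\le\mathbb P\{T\ge\lfloor x\rfloor\}.\tag{7}$$

Since $T$ is itself one of the admissible sums, the bound (5) cannot be improved by any method.

## 3 Discussion of the Results

Suppose that independent observations are symmetric about $\mu$, lie within $b$ of $\mu$, and have variances $p_jb^2$. Consider the confidence upper bound "sample mean plus $kb/n$". Under the conditions of Theorem 2.1, the worst-case probability that it fails to exceed $\mu$ is exactly $\mathbb P\{T\ge k\}$. If all $p_j\le1/2$, this probability is nondecreasing in each $p_j$. Indeed, $T-Y_j$ is then symmetric and unimodal, and the derivative is $\frac12(\mathbb P\{T-Y_j=k-1\}-\mathbb P\{T-Y_j=k\})$.

Errors in bookkeeping are usually rare, so small variances are of particular interest. For $p<1/4$ we may take $\tau=0$. Then (5) holds for *every* positive integer $k$ once $\lambda\ge C_0$, and for *every* $n$ and $\lambda$ once $k\ge C_0$. One statement thus covers the central limit range, the Poisson range, large deviations and the endpoint $k=n$.

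In the setting of [3], with i.i.d. summands, fixed $p<1$ and $k/n\to t\in(0,1)$, condition (4) holds for all large $n$. The bound (1) then exceeds the true maximum by a factor of order $\sqrt n$. For $p>1/4$ there is a transition at $k\approx(\tau_*\lambda^2)^{1/3}$, which the comparison of Laplace transforms does not detect.

The size condition in (4) cannot simply be omitted. Take $n=2$, $k=1$, and let $X_j$ take each of the values $\pm1/2$ with probability $2p$ and vanish otherwise. Then $\mathbb P\{S\ge1\}=4p^2$ exceeds $\mathbb P\{T\ge1\}=p-3p^2/4$ for $4/19<p\le1/4$.

The constants $C_0$ and $C_1$ come from a compactness argument and are not computed. Nor do we determine the maximum at non-integer thresholds. For numerical work one can use Theorem 2.3, which gives $\mathbb P\{S\ge k+1\}\le\mathbb P\{T\ge k\}$ for all $n$. It integrates the reciprocal of the kind of function that is minimized in (1). Both inequalities in (7) are equalities when $p=1$, $X_j=\pm1$, and $x$ is an integer with $n-x$ odd.

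Some of our tools are borrowed. The majorant in Lemma 4.2 is that of Graham and Vaaler [10], multiplied by an exponential. Such majorants were applied to distribution functions by Prawitz [13]. Their merit here is that they lose nothing on the integers, so that in the decisive steps every error is proportional to the distance from the trinomial case. The proof of Theorem 2.3 differentiates a tail with respect to a parameter, as is done for the binomial law in [17], and uses a covariance formula familiar from zero biasing [9].

## 4 The formal proofs and some explanations

The letters $c,C$ denote positive constants which may change from line to line. We write $z=h+it$.

### Three lemmas

**Lemma 4.1** *There are symmetric variables $V_j$ with values in $[-1,1]$ such that $\mathbb P\{V_j\ge1-2\eta\}\ge\eta^4$ for $0<\eta<1$, and*
$$\Delta_j(z):=N_j(z)-M_j(z)=\frac{\delta_j}{24}\,z^4\,\mathbb Ee^{zV_j}.\tag{8}$$

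*Proof.* For $0<a<1$, the divided difference of $x\mapsto e^{zx}$ at the nodes $-1,-a,0,a,1$ equals
$$\frac{1-a^2+a^2\cosh z-\cosh az}{a^2(1-a^2)}.$$
By the Hermite–Genocchi formula it also equals $z^4\mathbb Ee^{zV}/24$, where $V$ is the average of the nodes with weights uniformly distributed on the simplex. The weight of the node $1$ exceeds $1-\eta$ with probability $\eta^4$. Multiply by $a^2(1-a^2)$ and integrate over the law of $a=|X_j|$. ∎

The function $q(z)=z/(1-e^{-z})$ is analytic for $|\operatorname{Im}z|<2\pi$ and increasing on $\mathbb R$. For $h>0$ let
$$K_h(z)=\frac{q(h)-q(z-2\pi i)}{2\pi i}=\frac1{1-e^{-z}}-\frac{q(z)-q(h)}{2\pi i}.\tag{9}$$

**Lemma 4.2** *For real $x$,*
$$g(x):=\frac1\pi\operatorname{Re}\int_0^{2\pi}K_h(z)e^{zx}\,dt\ \ge\ \mathbf 1\{x\ge0\},$$
*with equality at every integer.*

*Proof.* We have $g(x)=\pi^{-1}\operatorname{Im}\int_h^{h+2\pi i}K_h(z)e^{zx}dz$. For real $u\neq0$,
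$$\operatorname{Im}K_h(u)=\frac{q(u)-q(h)}{2\pi},\qquad K_h(u+2\pi i)=i\,\frac{q(u)-q(h)}{2\pi}.$$
Move the segment of integration to the right if $x<0$, and to the left if $x>0$. The only pole in the strip $0\le\operatorname{Im}z\le2\pi$ is at $0$. It has residue $1$ and contributes $\pi i$ in the second case. We obtain
$$g(x)=\frac{\sin^2\pi x}{\pi^2}\int_h^\infty(q(u)-q(h))e^{ux}du\qquad(x<0),$$
$$g(x)=1+\frac{\sin^2\pi x}{\pi^2}\int_{-\infty}^h(q(h)-q(u))e^{ux}du\qquad(x>0).$$
Both integrals are positive. The last one is $O(1/x)$ as $x\downarrow0$, so $g(0)=1$ by continuity. ∎

For $s>0$, apply the lemma to $(S-k)/s$ with $sh$ in place of $h$. This gives our substitute for the Bernstein trick:
$$\mathbb P\{S\ge k\}\le\frac1\pi\operatorname{Re}\int_0^{2\pi/s}sK_{sh}(sz)M(z)e^{-kz}\,dt.\tag{10}$$
If $S-k$ takes values in $s\mathbb Z$, then (10) is an equality, and we also have the usual inversion formula
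$$\mathbb P\{S\ge k\}=\frac1\pi\operatorname{Re}\int_0^{\pi/s}\frac{s\,M(z)e^{-kz}}{1-e^{-sz}}\,dt.\tag{11}$$
Both remarks apply to $T$, with $N$ in place of $M$ and $s=1$.

Let $X_j'$ be an independent copy of $X_j$. Tilting both variables by $e^{hx}$ multiplies their joint law by a density which is at least $e^{-4h}$. Taking the expectation of $1-\cos t(X_j-X_j')$ gives
$$1-|M_j(z)/M_j(h)|^2\ge e^{-4h}\bigl(1-M_j(it)^2\bigr).\tag{12}$$
Put $\alpha_j=\mathbb E\sin^2\pi X_j$, so that $M_j(2\pi i)=1-2\alpha_j$. If $p_j\le p<1/4$, Chebyshev's inequality with a fixed $a\in(\sqrt p,1/2)$ gives
$$1-\alpha_j\ge(1-p/a^2)\cos^2\pi a=c(p)>0.\tag{13}$$

**Lemma 4.3** *Let $\Theta_j(z)=M_j(z-2\pi i)/M_j(z)$. There is an $\varepsilon\in(0,1/4)$ such that for $0\le h,t\le\varepsilon$,*
$$|\Theta_j-1|\le C\delta_j,\qquad|\operatorname{Im}\Theta_j|\le C\delta_j|z|,\qquad|\Theta_j|\le e^{C\delta_jt^2}.$$
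*If $p_j\le p<1/4$, then moreover $|\Theta_j|\le e^{-c\delta_jt}$. The constants $\varepsilon,c,C$ depend at most on $p$.*

*Proof.* Since $N_j$ has period $2\pi i$, (8) gives $\Theta_j-1=O(\delta_j)$ on $|z|\le1$. The derivatives of $\Theta_j$ are therefore $O(\delta_j)$ on $|z|\le1/2$. As $\Theta_j(0)$ is real, the first two bounds follow.

Let $f(h,t)=|\Theta_j(z)|^2$ and $\beta_j=-\mathbb EX_j\sin2\pi X_j$. The second derivatives of $f$ are $O(\delta_j)$, and $\partial_tf(0,0)=-2\beta_j(1-2\alpha_j)$. By (12), $f(h,0)\le1-\alpha_j(1-\alpha_j)$. Hence
$$f(h,t)\le1-\alpha_j(1-\alpha_j)-2\beta_j(1-2\alpha_j)t+C\delta_j(h+t)t.\tag{14}$$
For $a\in[0,1]$ we have $-a\sin2\pi a+C\sin^2\pi a\ge ca^2(1-a^2)$. On $[3/4,1]$ the first term suffices, and on $[0,3/4]$ the second term dominates. Thus $\beta_j\ge c\delta_j-C\alpha_j$. If $\alpha_j\le1/4$ and $\varepsilon$ is small, (14) now gives $f\le1-c\delta_jt$, which proves both remaining bounds.

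If $\alpha_j>1/4$, then $\delta_j\ge c$, because $\sin^2\pi a\le Ca^2(1-a^2)$. Hence
$$|\Theta_j|\le M_j(h)/|M_j(z)|\le1/\cos t\le e^{C\delta_jt^2}.$$
If also $p<1/4$, then (13) and (14) give $f\le1-c$ for small $\varepsilon$. ∎

### Proof of the inequality in Theorem 2.1

We may assume $\tau\ge0$. Suppose that no $C_0$ works. Then there is a sequence of configurations $(n,k,X_1,\dots,X_n)$ with
$$k+\lambda\to\infty,\qquad k^3\ge\tau\lambda^2,\qquad\delta>0,\qquad\mathbb P\{S\ge k\}\ge\mathbb P\{T\ge k\}.\tag{15}$$
We suppress the index of the sequence and pass to subsequences freely. Constants and $o$-terms may depend on the subsequence, but they are uniform in $j$.

Let $L=\log M$ and $L_T=\log N$, and define $h>0$ by $L_T'(h)=k-\frac12$. Put $Z=N(h)e^{-kh}$ and
$$\varphi_j(t)=\frac{M_j(z)}{N_j(h)},\qquad\psi_j(t)=\frac{N_j(z)}{N_j(h)},\qquad\varphi=e^{-ikt}\prod_j\varphi_j,\qquad\psi=e^{-ikt}\prod_j\psi_j .$$
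By (8), all these functions have modulus at most $1$.

Let $a_j^+,a_j^0,a_j^-$ be the probabilities of $1,0,-1$ under the law of $Y_j$ tilted by $e^{hx}$, and let $v_j$ be its variance. Then $v=\sum v_j\ge1/4$, because the tilted $T$ is integer-valued with a half-integer mean. We have
$$v_j=a_j^0(a_j^++a_j^-)+4a_j^+a_j^-,\qquad1-|\psi_j|^2\ge2a_j^0(a_j^++a_j^-)(1-\cos t).$$
Since $p<1$, also $a_j^-\le Ce^{-h}a_j^0$. It follows that
$$|\psi_j(t)|\le1-cv_j(1-\cos t).\tag{16}$$
By telescoping, any numbers $\xi_j$ with $\sum|\xi_j-\psi_j(t)|\le E$ therefore satisfy
$$\Bigl|\prod\xi_j\Bigr|\le e^{E-cv(1-\cos t)},\qquad\Bigl|\prod\xi_j-\prod\psi_j(t)\Bigr|\le CEe^{E-cv(1-\cos t)}.\tag{17}$$

We may assume that either $h\to0$ or $h\ge h_0>0$.

**Case A: $h\to0$.** On $|z|\le1/2$ we have, using (8),
$$L(z)=\frac{\lambda z^2}2+O(\lambda|z|^4),\qquad L_T(z)-L(z)=\frac{\delta z^4}{24}\bigl(1+O(|z|^2)\bigr).\tag{18}$$
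These expansions may be differentiated. In particular $k-\frac12\sim\lambda h$. Hence $\lambda\to\infty$, $v\sim\lambda$ and $\liminf\lambda h^3\ge\tau$. Put $\zeta=h\sqrt\lambda$ and take $\varepsilon$ from Lemma 4.3. For $0\le t\le\varepsilon$, Taylor's formula gives
$$\log\frac{\varphi(t)}{\varphi(0)}=it\Bigl(-\frac12+O(\delta h^3)\Bigr)-\frac{\lambda t^2}2\bigl(1+O(h^2)\bigr)+O(\lambda|z|t^3),\tag{19}$$
where the first two $O$-terms are real. The same holds for $\psi$ with $\delta=0$. So for $t=y/\sqrt\lambda$, both $\psi(t)$ and $|\varphi(t)|/\varphi(0)$ tend to $e^{-y^2/2}$, locally uniformly in $y$.

By (16), $|\psi(t)|\le e^{-c\lambda t^2}$ on $[0,\pi]$. By (12),
$$|\varphi(t)|\le\varphi(0)e^{-c\lambda\rho(t)},\qquad\rho(t)=\frac1\lambda\sum_j\bigl(1-M_j(it)^2\bigr)=\frac1\lambda\sum_j\mathbb E\bigl(1-\cos t(X_j-X_j')\bigr).$$
Here $|\rho''|\le2$, and $\rho(t)\ge ct^2$ on $[0,1]$. We may assume that $\rho\to\rho_\infty$ locally uniformly and that $\delta/\lambda\to d$.

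Call $s\in(0,2\pi]$ *admissible* if $\rho_\infty>0$ on $(0,2\pi/s]$. In that case $\rho(t)\ge ct^2$ on this interval eventually. The value $s=2\pi$ is always admissible.

By (9), the kernels $sK_{sh}(sz)$ in (10) and $s/(1-e^{-sz})$ in (11) both equal $e^{sz/2}/z+O(|z|)$ on their ranges of integration. Also $\int_0^\infty|z|e^{-c\lambda t^2}dt=o(\lambda^{-1/2})$. For admissible $s$ we therefore get
$$\begin{aligned}\frac{\mathbb P\{T\ge k\}}Z&=\frac1\pi\operatorname{Re}\int_0^\varepsilon\psi\,\frac{e^{z/2}}z\,dt+o(\lambda^{-1/2}),\\ \frac{\mathbb P\{S\ge k\}}Z&\le\frac1\pi\operatorname{Re}\int_0^\varepsilon\varphi\,\frac{e^{sz/2}}z\,dt+o(\lambda^{-1/2}).\end{aligned}\tag{20}$$

*Step 1: $\delta h^4\to0$.* Otherwise $\varphi(0)\le1-c$ and $\zeta\to\infty$ along a subsequence. Take $s=2\pi$, multiply (20) by $\zeta$, and substitute $t=y/\sqrt\lambda$. Since $|h/z|\le1$ and $h/z\to1$, dominated convergence shows that the first line tends to $(2\pi)^{-1/2}$. The upper limit of the second line is at most $(1-c)(2\pi)^{-1/2}$. This contradicts (15).

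*Step 2: $d=0$.* Let $s$ be admissible and put $w=(s-1)z/2-(L_T-L)(z)$. The second integrand in (20) minus the first is $\psi e^{z/2}(e^w-1)/z$. For fixed $y$, (18) and Step 1 give
$$w\to0,\qquad\frac wz=\frac{s-1}2-\frac{\delta h^3}{24}+o(1+\delta h^3).$$
Here we used $\delta h^2/\sqrt\lambda\le C(\delta h^3)^{2/3}\lambda^{-1/6}$. Since $|e^w-1|\le|w|\max(1,|e^w|)$, the difference of the integrands is bounded in modulus by $C(1+\delta h^3)(1+y^3)e^{-cy^2}$. Dominated convergence yields a rigorous form of (2):
$$\frac{\sqrt{2\pi\lambda}}Z\bigl(\mathbb P\{S\ge k\}-\mathbb P\{T\ge k\}\bigr)\le\frac{s-1}2-\frac{\delta h^3}{24}+o(1+\delta h^3).\tag{21}$$

Suppose that $d>0$. Let $t_0=2\pi/s_0$ be the smallest positive zero of $\rho_\infty$, with $s_0=0$ if there is none. We claim that
$$12(s_0-1)<d\tau.\tag{22}$$
Since $\liminf\delta h^3\ge d\tau$, an $s$ slightly larger than $s_0$ then makes the right hand side of (21) negative, contrary to (15).

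If $s_0<1$, then (22) is clear.

If $s_0=1$, it suffices to show that $p\ge1/4$, for then $\tau>\tau_*(p)\ge0$. Suppose that $p<1/4$. Then $\rho(2\pi)\to0$ and (13) give $\sum\alpha_j=o(\lambda)$. But $\sin\pi a\ge ca(1-a^2)$ on $[0,1]$, so the Cauchy–Schwarz inequality gives $\delta^2\le C\lambda\sum\alpha_j$. This contradicts $d>0$.

If $s_0>1$, then $t_0<2\pi$. By concavity of the sine on $[0,\pi]$ we have $1-\cos at_0\ge a^2(1-\cos t_0)$ for $0\le a\le1$. Let $J$ be an independent random index with $\mathbb P\{J=j\}=p_j/\lambda$. Then
$$\rho(t_0)\ge(1-\cos t_0)\,\mathbb E(1+\cos t_0X_J).$$
The only possible zero of $1+\cos t_0a$ in $[0,1]$ is $a=s_0/2$. Hence $|X_J|\to s_0/2$ in probability. Consequently $p_J\to s_0^2/4$ and $\delta_J/p_J\to1-s_0^2/4$ in probability. Since $\delta/\lambda=\mathbb E(\delta_J/p_J)$, we get $s_0\le2\sqrt p$ and $d=1-s_0^2/4$. Thus $12(s_0-1)/d\le\tau_*(p)<\tau$, which proves (22).

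*Step 3: the contradiction.* Now $\delta=o(\lambda)$, and $\delta$ may be arbitrarily small, so every error term must carry a factor $\delta$. Use (10) with $s=1$. On $[\pi,2\pi]$ substitute $t\mapsto2\pi-t$ and take complex conjugates. Subtracting (11) for $T$, we find
$$\frac\pi Z\bigl(\mathbb P\{S\ge k\}-\mathbb P\{T\ge k\}\bigr)\le I_1-I_2,\tag{23}$$
where
$$I_1=\operatorname{Re}\int_0^\pi\frac{\varphi-\psi}{1-e^{-z}}\,dt,\qquad I_2=\operatorname{Re}\int_0^\pi Q(t)\bigl(\varphi(t)-\varphi(t-2\pi)\bigr)dt,\qquad Q(t)=\frac{q(z)-q(h)}{2\pi i}.$$
By (8), both $\varphi_j(t)$ and $\varphi_j(t-2\pi)$ equal $\psi_j(t)+O(\delta_j)$. By (17), the interval $[\varepsilon,\pi]$ contributes $O(\delta e^{-c\lambda})$ to each integral.

On $[0,\varepsilon]$ the integrand of $I_1$ is $O(\delta|z|^3e^{-c\lambda t^2})$ by (18). If $\zeta\to\infty$, it is asymptotic to $-\delta h^3e^{-y^2/2}/24$ for fixed $y$. Therefore
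$$|I_1|\le C\delta(1+\zeta)^3\lambda^{-2},\qquad\text{and}\qquad I_1\le-c\delta\zeta^3\lambda^{-2}\ \text{ if }\zeta\to\infty.\tag{24}$$

On $[0,\varepsilon]$ the integrand of $I_2$ is $\omega(1-\Theta)$, where $\omega=Q\varphi$ and $\Theta=\prod\Theta_j$. Lemma 4.3 gives
$$|\Theta|\le e^{C\delta t^2},\qquad|1-\Theta|\le C\delta e^{C\delta t^2},\qquad|\operatorname{Im}\Theta|\le C\delta|z|e^{C\delta t^2}.$$
We have $|\omega|\le Cte^{-c\lambda t^2}$, and this absorbs the factors $e^{C\delta t^2}$. So the range $t\ge t_1:=\lambda^{-1/3}$ contributes $o(\delta\lambda^{-2})$.

Since $q'(0)=1/2$, we have $|Q|\asymp t$ and $\arg Q=O(t)$ on $(0,t_1]$. By (19), the argument $\vartheta$ of $\omega$ satisfies
$$|\vartheta|\le Ct(1+\delta h^3+\lambda|z|t^2).$$
This tends to $0$ uniformly on $(0,t_1]$, because $\delta h^3=(\delta h^4)^{3/4}\delta^{1/4}=o(\lambda^{1/4})$. Now
$$\operatorname{Re}\bigl(\omega(1-\Theta)\bigr)=|\omega|\cos\vartheta\,(1-\operatorname{Re}\Theta)+|\omega|\sin\vartheta\,\operatorname{Im}\Theta .$$
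Integrating our bounds for the second term, we obtain
$$I_2=\int_0^{t_1}|\omega|\cos\vartheta\,(1-\operatorname{Re}\Theta)\,dt+O\bigl(\delta(1+\delta h^3)(1+\zeta)\lambda^{-2}\bigr).\tag{25}$$
Note that $\delta h^3=(\delta/\lambda)h\zeta^2=o(\zeta^2)$.

Suppose first that $\zeta\to\infty$. Since $1-\operatorname{Re}\Theta\ge1-e^{C\delta t^2}$, the integral in (25) is at least $-C\delta\lambda^{-2}$. So $I_2\ge-o(\delta\zeta^3\lambda^{-2})$, and $I_1-I_2<0$ by (24).

Suppose next that $\zeta$ is bounded. Then $k^3/\lambda^2\to0$, so $\tau=0$ and $p<1/4$. The last part of Lemma 4.3 gives $1-\operatorname{Re}\Theta\ge1-e^{-c\delta t}\ge0$. Keep only the range $1\le y\le2$ in (25), where $|\omega|\ge ct$. This gives
$$I_2-I_1\ge\frac c\lambda\min\Bigl(1,\frac\delta{\sqrt\lambda}\Bigr)-\frac{C\delta}{\lambda^2}=\frac\delta{\lambda^2}\Bigl(c\min\Bigl(\frac\lambda\delta,\sqrt\lambda\Bigr)-C\Bigr),$$
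which is eventually positive. In both cases (23) contradicts (15).

**Case B: $h\ge h_0>0$.** Write $K(t)=K_h(z)$ for $0\le t\le2\pi$. By (10) and its equality case,
$$\frac{\mathbb P\{S\ge k\}-\mathbb P\{T\ge k\}}Z\le\frac1\pi\operatorname{Re}\int_0^{2\pi}K\,(\varphi-\psi)\,dt.\tag{26}$$
On $\operatorname{Re}z\ge h_0$, $|\operatorname{Im}z|\le2\pi$, the derivative $q'$ is bounded, and it tends to $1$ as $\operatorname{Re}z\to\infty$. So $K$ is uniformly Lipschitz, $K(2\pi)=0$ and $1\le K(0)\le C$. If $h\to\infty$, then $K(t)\to1-t/2\pi$ uniformly.

Let $e_j=\Delta_j(h)/N_j(h)$ and $D=\sum e_j>0$. By (8),
$$\psi_j(t)-\varphi_j(t)=e_jR_j(t),\qquad R_j(t)=\frac{z^4\,\mathbb Ee^{zV_j}}{h^4\,\mathbb Ee^{hV_j}}=1+O(t).\tag{27}$$
If $h\to\infty$, the tail bound in Lemma 4.1 shows that the tilted law of $V_j$ concentrates at $1$. Then $R_j(t)\to e^{it}$ uniformly in $j$ and $t$.

We have $|\varphi|\le\prod(1-e_j)\le e^{-D}$, and (17) gives $|\varphi|\le e^{CD-cv(1-\cos t)}$. A weighted geometric mean of these bounds is $e^{-D/2-c'v(1-\cos t)}$. Hence, by (10),
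$$\mathbb P\{S\ge k\}/Z\le Ce^{-D/2}v^{-1/2}.\tag{28}$$

*Subcase B1: $v\to\infty$.* Put $t=y/\sqrt v$. By the central limit theorem $\psi(t)\to e^{-y^2/2}$. By (16) and $|K(t)|\le C(2\pi-t)$, the interval $[\pi,2\pi]$ contributes $O(1/v)$ to $\int K\psi\,dt$. Hence $\mathbb P\{T\ge k\}/Z\sim K(0)/\sqrt{2\pi v}$. By (15) and (28), $D$ is bounded.

Now (17) gives $|\varphi-\psi|\le CDe^{-cv(1-\cos t)}$. For fixed $y$ we have $\varphi_j/\psi_j=1-e_j(1+o(1))$, and thus $\varphi/\psi=\prod(1-e_j)+o(D)$. By dominated convergence the right hand side of (26) equals
$$-\frac{K(0)}{\sqrt{2\pi v}}\Bigl(1-\prod_j(1-e_j)+o(D)\Bigr).$$
This is negative, since $1-\prod(1-e_j)\ge1-e^{-D}\ge cD$. Again (15) is contradicted.

*Subcase B2: $v$ is bounded.* We have $v\ge e^{-4h}\lambda$ and $k\le\frac12+\lambda\sinh h$. So $k+\lambda\to\infty$ forces $h\to\infty$. Moreover
$$a_j^-\le Ce^{-h}\min(a_j^0,a_j^+)\le Ce^{-h}v_j,$$
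whence $\sum a_j^-\to0$.

Let $B_j$ be independent Bernoulli variables with means $a_j^+$, and let $B=\sum B_j$. Then $\mathbb EB=k-\frac12+o(1)$ and $\operatorname{Var}B\le v$. We claim that
$$\mathbb P\{B=k\}\ge c,\qquad\mathbb P\{B-B_j=k-1\}\ge c\quad\text{for all }j.\tag{29}$$
Indeed, the laws of $B-k$ and $B-B_j-(k-1)$ are unimodal on $\mathbb Z$, have bounded variances, and eventually have means in $[-2/3,2/3]$. They form a tight family. Every weak limit is unimodal with mean in $[-2/3,2/3]$, so its support is an interval of integers containing $0$. This proves (29).

The ratio $\mathbb P\{T\ge k\}/Z$ is at least the tilted probability of $\{T=k\}$, which is $\mathbb P\{B=k\}+o(1)$. So $D$ is bounded by (15) and (28).

Since $\Delta_j(h)\le p_j(\cosh h-1)$, we have $e_j\le a_j^+$. For $0\le u\le1$ consider the polynomial
$$P_u(x)=\prod_j\bigl(1-a_j^++(a_j^+-ue_j)x\bigr),$$
and let $\gamma(u)$ be its coefficient of $x^k$. At $x=e^{it}$, the factors of $P_0$ differ from the $\psi_j$ by a total of $o(1)$, and those of $P_1$ differ from the $\varphi_j$ by a total of $o(1)$. All factors have modulus at most $1$, and $\varphi_j-\psi_j=-e_j(e^{it}+o(1))$. Comparing the two telescoping sums term by term gives
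$$\varphi-\psi=e^{-ikt}\bigl(P_1(e^{it})-P_0(e^{it})\bigr)+o(D)$$
uniformly in $t$. For an integer $m$, the integral $\pi^{-1}\int_0^{2\pi}(1-t/2\pi)\cos mt\,dt$ is $1$ if $m=0$, and $0$ otherwise. The right hand side of (26) is therefore $\gamma(1)-\gamma(0)+o(D)$.

The function $\gamma$ is nonincreasing, $|\gamma''|\le D^2$, and by (29)
$$\gamma'(0)=-\sum_je_j\,\mathbb P\{B-B_j=k-1\}\le-cD.$$
As $D$ is bounded, a small fixed $u$ gives $\gamma(1)-\gamma(0)\le\gamma(u)-\gamma(0)\le-c'D$. This contradicts (15), and proves (5) together with its equality case. ∎

### Proof of the inequality in Theorem 2.2

Discard the summands with $p_j=0$. We repeat the argument with $T=W_\lambda$, $\Delta_j=N_j-M_j$ and
$$N_j(z)=e^{U_j},\qquad U_j=p_j(\cosh z-1),\qquad\delta_j=\mathbb EX_j^2(1-X_j^2)+3p_j^2 .$$
The new $\Delta_j$ is the old one plus $e^{U_j}-1-U_j$. Hence $\Delta_j(h)>0$, and $\Delta_j(z)=\delta_jz^4(1+O(|z|^2))/24$ on bounded sets. Also $0<\delta\le4\lambda$, and $|\psi_j|=e^{-v_j(1-\cos t)}$ with $v_j=p_j\cosh h$. So (16) holds whenever $v_j$ is bounded. The first three bounds of Lemma 4.3 remain true, since $\delta_j$ has only increased.

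In Case A the only change is in (22). For $s_0\le1$ it is clear, as $\tau>0$. For $s_0>1$ we now find $s_0\le2$ and $d=1+s_0^2/2$, and then $12(s_0-1)/d\le4<\tau$. A bounded $\zeta$ cannot occur in Step 3.

In Case B we have $v=\lambda\cosh h\ge k-\frac12\to\infty$, so only Subcase B1 arises. Put $u_j=p_j(\cosh h-1)$. Then $v_j\le Cu_j$ and $U_j=u_j(1+O(t))$. As long as $u_j$ is bounded, $R_j(t):=\Delta_j(z)/\Delta_j(h)$ is still $1+O(t)$, since this holds for each of the two parts of $\Delta_j$. We use this for the indices with $u_j\le1$. For $u_j>1$ we have instead
$$-\log\varphi_j(0)\ge u_j-\log(1+u_j)\ge cv_j,$$
and hence $|\varphi_j|\le1\le\varphi_j(0)^{-C}e^{-v_j(1-\cos t)}$.

It follows that (28) holds with $D'=-\log\varphi(0)\ge D$ in place of $D$. As before, $D'$ is bounded. Then $D$ and all the $u_j$ are bounded, and the rest of Subcase B1 applies unchanged.

Finally, the trinomial sums with $p_j=\lambda/n$ converge in law to $W_\lambda$ as $n\to\infty$. So the bound is the supremum. ∎

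### Sharpness of $\tau_*(p)$ and of $4$

Let $a\in(1/2,1]$ be rational and let $X_j=\pm a$ with equal probabilities. Fix $\tau'>0$. For even $n\to\infty$ choose integers $k\in2a\mathbb Z$ with $k^3/\lambda^2\to\tau'$. Then $h\to0$, $\lambda h^3\to\tau'$ and $\delta h^4\to0$.

With $s=2a$, the variable $S-k$ takes values in $s\mathbb Z$, and $\rho(t)=a^{-2}\sin^2at\ge ct^2$ on $[0,\pi/s]$. Using (11) instead of (10), we obtain (20), and hence (21), with equality.

In the setting of Theorem 2.1, the right hand side of (21) tends to $a-\frac12-(1-a^2)\tau'/24$. This is positive if $\tau'<\tau_*(a^2)$. Given $p>1/4$ and $\tau<\tau_*(p)$, choose $a\le\sqrt p$ and $\tau'$ with $\max(\tau,0)<\tau'<\tau_*(a^2)$. Then (5) fails for arbitrarily large $k$ with $k^3\ge\tau\lambda^2$.

In the setting of Theorem 2.2 take $a=1$. Then $\delta=3\lambda$, and the limit is $\frac12-\tau'/8$, which is positive for $\tau'<4$. ∎

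### Proof of Theorem 2.3

Fix $y$ with $0<\mathbb P\{S\ge y\}<1$, and put
$$F(u)=\mathbb E\bigl[e^{uS}\mathbf 1\{S\ge y\}\bigr]/M(u).$$
Then $F(-\infty)=0$ and $F(\infty)=1$. The derivative $F'(u)$ is the sum over $j$ of the covariances of $X_j$ and $\mathbf 1\{S\ge y\}$ under the tilted law. Expressing each covariance by means of an independent copy $X_j'$ gives
$$F'(u)=\sum_j\mathbb E\Bigl[(X_j-X_j')\,\mathbf 1\{S-X_j+X_j'<y\le S\}\,\frac{e^{u(S+X_j')}}{M(u)M_j(u)}\Bigr].\tag{30}$$
On the indicated event $X_j>X_j'$, and $w=S+X_j'$ lies in $[y-1,y+1)$. By Tonelli's theorem, $F'$ is thus a mixture of probability densities proportional to $e^{uw}G_j(u)$, where $G_j=1/(MM_j)$ and $w\in[y-1,y+1)$. Hence $F(0)=\mathbb P\{S\ge y\}$ is an average of the masses that these densities give to $(-\infty,0]$.

For the first inequality in (7) take $y=x+1$; we may assume that $\mathbb P\{S\ge y\}>0$. As $G_j$ is even and $w\ge x\ge0$, the odds of $(0,\infty)$ against $(-\infty,0]$ under each of these densities are at least
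$$\int_0^\infty e^{ux}G_j\,du\Big/\int_0^\infty e^{-ux}G_j\,du .$$
This is the mean of the nondecreasing function $e^{2ux}$ under the density on $(0,\infty)$ proportional to $e^{-ux}G_j$.

Let $N_0(u)=1-p+p\cosh u$. Each ratio $N_0/M_l$ is nondecreasing on $(0,\infty)$. This is trivial if $X_l=0$. Otherwise it holds because the ratios of the even Taylor coefficients, namely $1,\ p/\mathbb EX_l^2,\ p/\mathbb EX_l^4,\dots$, form a nondecreasing sequence. So $G_jN_0^{n+1}$ is nondecreasing. By Chebyshev's association inequality, replacing $G_j$ by $N_0^{-n-1}$ can only decrease the above mean. Each of the masses is therefore at most $\Pi(x)$, and so is $F(0)$.

For the second inequality apply (30) to $T$ with $y=\lfloor x\rfloor$. Now $G_j=N_0^{-n-1}$, and $w$ is an integer smaller than $y+1$, so $w\le x$. Since $\Pi$ is decreasing, $\mathbb P\{T\ge\lfloor x\rfloor\}$ is an average of values $\Pi(w)\ge\Pi(x)$. ∎
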